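\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{Quasi-optimality without deviation bounds:\\
a short proof of the Bauer--Rei{\ss} oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauer and Rei{\ss} proved that, under a Gaussian prior, the spectral cut-off
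estimator selected by quasi-optimality attains the oracle risk up to a constant.
We give a short proof for their whole range of weights and moments. One random
series dominates the loss and also shows that the selected index exists. Its
expectation is controlled by the inequality between arithmetic and geometric
means. For the usual weights the same argument yields a larger range of moments,
which cannot be extended in general.
\end{abstract}

\section{Introduction}

Suppose that an element $x$ of a Hilbert space is to be recovered from
$y=Ax+\xi$, where $A$ is compact and $\xi$ is noise of unknown size. Given a
sequence of regularized solutions, the quasi-optimality criterion
\citep{TA77} selects the one that is closest to its successor. By a theorem of
\citet{Bak84}, a rule that ignores the noise level cannot converge in the worst
case. For spectral cut-off and a Gaussian prior on $x$, however,
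\citet[Theorem~3.4]{BR08} showed that its average risk is within a constant
factor of the best risk in the sequence. Their theorem allows a weight in the
criterion, as in the hardened balancing principle of \citet{Bau07}.

Their proof estimates the distribution of the selected index. It derives
exponential bounds for both tails of a weighted chi-square sum, separates two
values of the criterion by a logarithmic threshold, and so bounds the probability
of selecting each index. Further arguments compare the moments of the loss and
show that the criterion has a minimizer.

The point of this note is that the distribution of the selected index is not
needed. We bound the loss pathwise by a series and take its expectation term by
term. The tail bounds, the threshold and all Laplace transforms disappear, and
existence of the minimizer comes from the same series. The only auxiliary result
is a moment lemma whose proof consists of two displayed lines.

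From Bauer and Rei{\ss} we keep the comparison with the index at which bias and
variance cross, H\"older's inequality, and the final geometric summation. They
also use the concavity of the logarithm, to bound the risk from below. Here the
same inequality, combined with independence, gives negative moments up to the
critical order. This estimate, like the bound of an indicator by a power of a
ratio that underlies Markov's inequality, is a standard device, and we claim no
novelty for either.

We know of no other proof of the theorem. The closest later argument is that of
\citet{Bau10} for a Lepski-type rule, which takes its deviation and moment bounds
from Bauer and Rei{\ss}. Related results on quasi-optimality can be found in
\citet{BK08,BK09}. \citet{KN08} and \citet{KPP18} obtain convergence rates under
structural conditions on the noise, and \citet{Jah22} proves an oracle inequality
in probability for a heuristic discrepancy principle.

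Section~\ref{SecFrame} fixes the setting and Section~\ref{SecAnalysis} states the
lemma and the theorem. Section~\ref{SecAppl} treats the usual weights and
Section~\ref{SecPersp} comments on extensions; the theorem depends on neither.
The proofs are collected in Section~\ref{SecProofs}.

\section{The framework}\label{SecFrame}

\subsection{Observations and estimators}

The model is that of \citet{BR08}. Let $A$ be compact, self-adjoint and positive
definite, with orthonormal eigenbasis $(u_k)$. Dividing the coordinates of $y$ by
the eigenvalues gives the data
\[
\tilde x_k=x_k+\sigma(k)\xi_k,\qquad k\ge1 .
\]
The noise variables $\xi_k\sim N(0,1)$ and the coefficients
$x_k\sim N(0,\gamma(k)^2)$ of $x$ are all independent, and $\E$ refers to their
joint law. For a strictly increasing $\ell:\N\to\N$ and for $\alpha>0$, the
cut-off estimators and their risks are
\[
\hat x^{(n)}:=\sum_{k\le\ell(n)}\tilde x_ku_k,\qquad
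R_\alpha(\hat x):=\E[\norm{\hat x-x}^\alpha]^{1/\alpha}.
\]
The squared error
\[
L(n):=\norm{\hat x^{(n)}-x}^2
=\sum_{k\le\ell(n)}\sigma(k)^2\xi_k^2+\sum_{k>\ell(n)}x_k^2
\]
has mean $v(n):=s(n)+b(n)$, where
\[
s(n):=\sum_{k\le\ell(n)}\sigma(k)^2,\qquad b(n):=\sum_{k>\ell(n)}\gamma(k)^2 .
\]
It is understood that $s(1)>0$ and $b(1)<\infty$.

\subsection{Assumptions}

\begin{assumption}\label{AssGeo}
There are constants $1<c_s\le C_s$ and $1<c_b\le C_b$ such that, for $n\ge1$,
\[
c_ss(n)\le s(n+1)\le C_ss(n),\qquad c_bb(n+1)\le b(n)\le C_bb(n+1).
\]
\end{assumption}

\begin{assumption}\label{AssWeight}
The weight $\chi:\N\to(0,\infty)$ obeys
$c_\chi\chi(n+1)\le\chi(n)\le C_\chi\chi(n+1)$ for $n\ge1$, where
$c_b^{-1}<c_\chi\le C_\chi<c_s$.
\end{assumption}

\subsection{The parameter choice}

\begin{definition}
Put
\[
\Delta(n):=\norm{\hat x^{(n+1)}-\hat x^{(n)}}^2
=\sum_{\ell(n)<k\le\ell(n+1)}\tilde x_k^2,\qquad D(n):=\chi(n)\Delta(n).
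\]
The quasi-optimal index $n^*$ is the smallest minimizer of $D$ over $n\ge1$.
\end{definition}

Since $\E[\Delta(n)]=s(n+1)-s(n)+b(n)-b(n+1)$, Assumption~\ref{AssGeo} gives
\begin{equation}\label{EqMean}
\min(c_s-1,\,1-c_b^{-1})\,v(n)\le\E[\Delta(n)]\le C_s\,v(n).
\end{equation}
In particular, almost surely $D(n)>0$ for all $n$. The effective number of terms
in $\Delta(n)$ is
\begin{equation}\label{EqR}
r(n):=\frac{\E[\Delta(n)]}
{\max_{\ell(n)<k\le\ell(n+1)}(\sigma(k)^2+\gamma(k)^2)}\ \ge1 .
\end{equation}

\subsection{Idea of the proof}

Fix an index $m$ and a power $p>0$. Because $D(n^*)\le D(m)$,
\begin{equation}\label{EqKey}
\norm{\hat x^{(n^*)}-x}^\alpha\le
S:=\sum_{n\ge1}L(n)^{\alpha/2}\Big(\frac{D(m)}{D(n)}\Big)^p .
\end{equation}
The series $S$ does not involve $n^*$. If $2p<\inf_nr(n)$, then in $\E[S]$ we may
replace $L$ and $D$ by their means, at the price of a constant. If $m$ is the
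point where $s$ overtakes $b$, the resulting terms decay geometrically on both
sides of $m$.

\section{The mathematical analysis}\label{SecAnalysis}

\subsection{Moments of Gaussian sums of squares}

The following lemma contains all that we use about the normal distribution.

\begin{lemma}\label{LemMom}
Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables and let
$Z=\sum_kw_k\zeta_k^2$, where $w_k\ge0$ and $\sum_kw_k=1$.
\begin{enumerate}
\item[(a)] For $t>0$, the moment $\E[Z^t]$ lies between $1$ and
$\E[\abs{\zeta}^{2t}]$.
\item[(b)] If the sum has finitely many terms, all $w_k\le1/r$, and $0<t<r/2$, then
\[
\E[Z^{-t}]\le\E[\abs{\zeta}^{-2t/r}]^r<\infty .
\]
\end{enumerate}
\end{lemma}

\subsection{Main result}

\begin{theorem}[Bauer and Rei{\ss}]\label{ThmMain}
Suppose that Assumptions~\ref{AssGeo} and~\ref{AssWeight} hold. Let $r$ be
$\inf_nr(n)$, or any smaller positive number, and let
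\begin{equation}\label{EqAlpha}
0<\alpha<r\min\Big(\frac{\log(c_bc_\chi)}{\log C_b},
\frac{\log(c_s/C_\chi)}{\log C_s}\Big).
\end{equation}
Then $D$ attains its minimum almost surely, and
\[
R_\alpha(\hat x^{(n^*)})\le K\min_nR_\alpha(\hat x^{(n)}),
\]
where $K$ depends only on $c_s,C_s,c_b,C_b,c_\chi,C_\chi,r$ and $\alpha$.
\end{theorem}

\begin{remark}\label{RemMisprint}
In the arXiv text of \citet{BR08} the numerator of $r(n)$ carries an extra factor
$\chi(n)$. This is a misprint. Their proof applies a deviation bound to
$D(n)/\E[D(n)]$, from which $\chi(n)$ cancels, and their observation that $r\ge1$
always holds requires \eqref{EqR}. For $\chi\le1$ the printed statement is
contained in Theorem~\ref{ThmMain} anyway. For general $\chi$ the factor must be
removed, since rescaling $\chi$ would enlarge $r$ without changing $n^*$.
Example~\ref{ExSharp} turns this into a counterexample.
\end{remark}

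\section{Application to the usual weights}\label{SecAppl}

The weights $\chi=s^{-\beta}$ include classical quasi-optimality ($\beta=0$) and
hardened balancing ($\beta=1/2$). For them our proof gives a range of moments in
which the growth constants do not appear.

\begin{proposition}\label{PropPower}
Suppose that Assumption~\ref{AssGeo} holds, and let $\chi=s^{-\beta}$ with
$0\le\beta<1$ and $r=\inf_nr(n)$. Then the conclusions of Theorem~\ref{ThmMain}
hold for all $0<\alpha<(1-\beta)r$, with $K=K(c_s,C_s,c_b,C_b,\beta,r,\alpha)$.
\end{proposition}

The endpoint cannot be included.

\begin{example}\label{ExSharp}
Let $r\in\N$, $\ell(n)=rn$, $\chi=s^{-\beta}$ and $\alpha=(1-\beta)r$. Take
$\sigma$ and $\gamma$ constant on each block $\ell(n)<k\le\ell(n+1)$, with
$s(n)=2^n$ and $b(n)=2^{2-n}$. Then $r(n)=r$ and $\Delta(n)=(2^n+2^{1-n})Z_n$,
where the $rZ_n$ are independent chi-square variables with $r$ degrees of freedom.
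For $0<z\le1$ the probability $\PP(Z_n<z)$ is of exact order $z^{r/2}$, so
$\PP(D(n)<1)$ is of exact order $2^{-\alpha n/2}$. In particular
$\prod_j\PP(D(j)\ge1)>0$. Since $Z_{n-1}\ge1$ implies $D(n-1)\ge1$, independence
shows that the disjoint events
\[
\Omega_n:=\{D(n)<1,\ Z_{n-1}\ge1,\ D(j)\ge1\text{ for all }j\ne n\},\qquad n\ge2,
\]
have probability at least $c\,2^{-\alpha n/2}$ for some $c>0$. On $\Omega_n$ we have
$n^*=n$ and $\norm{\hat x^{(n^*)}}^2\ge\Delta(n-1)\ge2^{n-1}$. Summing over $n$
gives $\E[\norm{\hat x^{(n^*)}}^\alpha]=\infty$. As $\E[\norm{x}^\alpha]<\infty$ by
Lemma~\ref{LemMom}(a), it follows that $R_\alpha(\hat x^{(n^*)})=\infty$.

The weight $\chi\equiv2$ selects the same index as $\beta=0$, so its risk of order
$r$ is infinite. The misprinted definition in Remark~\ref{RemMisprint} would admit
every order below $2r$.
\end{example}

\section{Perspectives}\label{SecPersp}

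\citet[Remark~3.5]{BR08} point out that their method extends to bounded noise
densities with exponential decay. The present proof needs no exponential moments.
Lemma~\ref{LemMom} remains valid, with the same proof, for independent $\zeta_k$
with $\E[\zeta_k^2]=1$ and uniformly bounded densities, once the moments of $\zeta$
are replaced by suprema or infima over $k$. The theorem uses it for finitely many
exponents only. Nor does the proof use independence between $D(m)$ and $D(n)$,
which may help with regularization methods whose increments are correlated. We do
not pursue this here.

\section{Proofs}\label{SecProofs}

\begin{proof}[Proof of Lemma~\ref{LemMom}]
(a) For $t\ge1$, two applications of Jensen's inequality give
\[
1=\E[Z]^t\le\E[Z^t]\le\sum_kw_k\E[\abs{\zeta_k}^{2t}]=\E[\abs{\zeta}^{2t}].
\]
For $t<1$ both inequalities are reversed.

(b) The arithmetic mean $Z$ is at least the geometric mean
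$\prod_k\abs{\zeta_k}^{2w_k}$. By independence, and Jensen's inequality for the
powers $rw_k\le1$,
\[
\E[Z^{-t}]\le\prod_k\E\big[(\abs{\zeta}^{-2t/r})^{rw_k}\big]
\le\prod_k\E[\abs{\zeta}^{-2t/r}]^{rw_k}=\E[\abs{\zeta}^{-2t/r}]^r .
\]
This is finite because $2t/r<1$ and $\zeta$ has a bounded density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
The constants implied by $\lesssim$ and $\asymp$ depend only on the parameters
allowed for $K$. Condition \eqref{EqAlpha} says that
\[
\rho:=\max\big(C_s^{\alpha/2}(c_s/C_\chi)^{-p},\ C_b^{\alpha/2}(c_bc_\chi)^{-p}\big)<1
\]
for $p=r/2$. Fix $p\in(0,r/2)$ for which this still holds. Let $m$ be the first
index with $s(m)\ge b(m)$; it exists because $s$ is unbounded and $b$ decreases.
If $m>1$, then $s(m)\le C_ss(m-1)<C_sb(m-1)\le C_sC_bb(m)$. Hence
\begin{equation}\label{EqSides}
\frac{v(n)}{v(m)}\asymp f(n):=
\begin{cases}
s(n)/s(m),&n\ge m,\\
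b(n)/b(m),&n<m,
\end{cases}
\end{equation}
and $f(n)\ge1$. A step away from $m$ to the right multiplies $f$ by at most $C_s$
and $\chi f$ by at least $c_s/C_\chi$. To the left the corresponding factors are
$C_b$ and $c_bc_\chi$. Therefore
\begin{equation}\label{EqGeo}
T(n):=f(n)^{\alpha/2}\Big(\frac{\chi(m)}{\chi(n)f(n)}\Big)^p\le\rho^{\abs{n-m}} .
\end{equation}

The variables $Y_n:=L(n)/v(n)$ and $Z_n:=\Delta(n)/\E[\Delta(n)]$ have the form
considered in Lemma~\ref{LemMom}, and by \eqref{EqR} the finitely many weights of
$Z_n$ are at most $1/r$. Choose $q>1$ with $pq<r/2$ and put $u=2q/(q-1)$. H\"older's
inequality and the lemma give
\[
\E[Y_n^{\alpha/2}Z_m^pZ_n^{-p}]
\le\E[Y_n^{u\alpha/2}]^{1/u}\,\E[Z_m^{up}]^{1/u}\,\E[Z_n^{-pq}]^{1/q}\lesssim1 .
\]
By \eqref{EqMean}, \eqref{EqSides} and \eqref{EqGeo}, the series $S$ in
\eqref{EqKey} thus satisfies
\[
\E[S]\asymp v(m)^{\alpha/2}\sum_{n\ge1}T(n)\,\E[Y_n^{\alpha/2}Z_m^pZ_n^{-p}]
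\lesssim v(m)^{\alpha/2}.
\]

In particular, the terms of $S$ tend to zero almost surely. As $D(m)>0$ and
$L(n)\ge\sum_{k\le\ell(1)}\sigma(k)^2\xi_k^2>0$ almost surely, this forces
$D(n)\to\infty$. So $n^*$ exists and \eqref{EqKey} applies. Using \eqref{EqSides}
with $f\ge1$, and then Lemma~\ref{LemMom}(a) for $Y_n$, we obtain for every $n$
\[
R_\alpha(\hat x^{(n^*)})^\alpha\le\E[S]\lesssim v(m)^{\alpha/2}
\lesssim v(n)^{\alpha/2}\lesssim R_\alpha(\hat x^{(n)})^\alpha .
\]
The right-hand side has a minimum over $n$ because $v(n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropPower}]
Assumption~\ref{AssWeight} and condition \eqref{EqAlpha} served only to establish
\eqref{EqGeo} for some $p\in(0,r/2)$ and $\rho<1$. Now choose $p<r/2$ with
$\kappa:=(1-\beta)p-\alpha/2>0$. For $n\ge m$ we have $T(n)=f(n)^{-\kappa}$. For
$n<m$ we have $\chi(m)\le\chi(n)$, whence
$T(n)\le f(n)^{\alpha/2-p}\le f(n)^{-\kappa}$. So \eqref{EqGeo} holds with
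$\rho=\min(c_s,c_b)^{-\kappa}$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
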